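# Which ∃\*∀\* Hyperproperties Are Conformant Planning? A Dichotomy for Reachability Bodies over Two Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beutner and Finkbeiner showed that conformant planning and model-checking of ∃\*∀\* HyperLTL formulas with reachability bodies reduce to each other. We ask which *individual* formulas carry this difficulty. We answer the question for every reachability body, in the setting where the existential block ranges over one finite system and the universal block over another. If the body contains one of two patterns, which we call *copy* and *probe*, then model-checking is PSPACE-complete, like explicit-state conformant planning. Otherwise, every positive instance has a witness with a compressed description of polynomial size, and model-checking is in NP. It is decidable which case holds. For symbolic systems, the same criterion gives EXPSPACE-completeness or membership in NEXPTIME. The upper bounds also hold when all quantifiers range over one system, but there no effective classification exists unless NP = PSPACE.

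## 1 Introduction

In this paper, we classify ∃\*∀\* reachability hyperproperties by the cost of checking them on a pair of systems.

**Conformant Planning and Hyperproperties.** A conformant plan is one action sequence that succeeds under all non-deterministic outcomes. A witness for an ∃\*∀\* HyperLTL formula [2] is one choice of the existential traces that succeeds against all choices of the universal traces. Beutner and Finkbeiner [1] turn this analogy into reductions in both directions. They treat bodies that express reachability, which covers the negations of ∀\*∃\* safety properties such as non-inference. They propose to carry planning techniques over to model-checking.

**Fixed Properties.** Their reduction from planning uses a formula designed for the purpose. In verification, the property is given and the system grows. So when does checking a given property require solving conformant planning?

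**Two Sources of Hardness.** We find two ways in which a body can simulate planning. In a *copy pattern*, a universal trace refutes a candidate witness by reproducing it. Non-inference is an example. In a *probe pattern*, a universal trace inspects a single bit of the candidate. An example is

$$\exists\pi_1.\forall\pi_2.\ \neg(\mathit{exposed}_{\pi_1}\wedge \mathit{watch}_{\pi_2})\ \mathcal U\ \mathit{goal}_{\pi_1},\tag{RA}$$

which asks a robot to reach its goal unseen by any run of a guard. Either pattern makes two-system model-checking PSPACE-complete.

**No Other Source.** Our main result is the converse. If a reachability body has neither pattern, then model-checking is in NP. Shortest witnesses may still be superpolynomially long, but some witness always compresses to polynomial size. One SAT instance of polynomial size therefore decides the formula, with no bound on the horizon.

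**Scope.** The dichotomy concerns reachability bodies, with one system for each quantifier block. Section 7 explains why we use two systems. The degrees of our polynomials depend on the body and can be very large. Full proofs are in the appendices.

## 2 Related Work

**Hyperproperty Model-Checking.** Known complexity results are organized by quantifier prefix [3] or by the shape of the system [4]. With one alternation, the hardest formulas are PSPACE-complete in the size of the system. Quantification over different systems is used in bounded model-checking [5] and for multi-properties [6]. We know of no earlier classification of individual bodies.

**Conformant Planning.** Symbolic conformant planning is EXPSPACE-complete [7]. Bounded conformant width [8] gives easier cases by restricting the domain. We fix the property and leave the systems arbitrary.

**Language Inclusion.** Our problem is non-inclusion modulo a fixed synchronous relation. Non-inclusion of NFAs is PSPACE-complete, and NP-complete over one letter [9]. Hunt, Rosenkrantz and Szymanski [10] found a similar split between bounded and unbounded languages when one *language* is fixed. Theirs is the closest classification that we know. Restricted automata are studied in [11].

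**Techniques.** The idea that an extremal solution must be compressible comes from Plandowski and Rytter's work on word equations [12]. We also use Ramsey's theorem, greedy domination in tournaments, and standard facts about straight-line programs [13]. Our lower bound combines Chinese remaindering, as in [9], with the evaluation of a QBF in exponentially many small rounds, as in [14]. Austin et al. [15] prove a related lower bound for temporal graphs whose time constraints are Presburger formulas. Our constraints are given by a unary NFA.

## 3 Preliminaries

### 3.1 Systems and Bodies

A *system* is a finite graph with letter-labeled edges and an initial location, in which every location has a successor. Its *traces* are the labels of the infinite paths from the initial location. Positions start at 0, and $x[i,j)$ is the factor of $x$ from $i$ to $j-1$.

Let $\Sigma$ and $\Gamma$ be the alphabets of the existential and the universal block. For a block of several quantifiers, letters are tuples. As in [1], a *reachability body* $\psi$ is given by a DFA $(Q,q_0,\delta,F)$ over $\Sigma\times\Gamma$ whose accepting states are sinks. A pair $(x,y)\in\Sigma^\omega\times\Gamma^\omega$ satisfies $\psi$ if its run reaches $F$. Otherwise, $y$ *refutes* $x$.

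**Definition 1.** The problem $\mathrm{MC}(\psi)$ takes systems $A$ over $\Sigma$ and $B$ over $\Gamma$. It asks whether there is a *witness*, that is, a trace of $A$ that no trace of $B$ refutes.

We write $n$ for the larger number of locations. Ordinary HyperLTL model-checking is the special case in which $A$ and $B$ are self-compositions of one system. The problem is in PSPACE, since we can guess a prefix of a witness while tracking its *belief*, the set of reachable pairs of a $B$-location and a DFA state.

Let $M=Q^Q$. For words $u,u'$ of equal length, $h(u,u')\in M$ is the induced map on states, acting on the right. Let $\mathrm{Live}_i(x,y)$ be the set of states from which the run on $(x[i,\infty),y[i,\infty))$ avoids $F$. We often use, without comment, that for $i\le j$,

$$q\in \mathrm{Live}_i(x,y)\iff q\cdot h(x[i,j),y[i,j))\in \mathrm{Live}_j(x,y).$$

### 3.2 Compressed Witnesses

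A *straight-line program* is a grammar in Chomsky normal form that generates exactly one word. A *description* of an infinite word $x_0x_1^\omega$ consists of a straight-line program for $x_0$ and the word $x_1$.

## 4 Conformant Planning as a Fixed Hyperproperty

A pattern consists of non-empty words $u$ over $\Sigma$ and $u'$ over $\Gamma$ of equal length, and of *tiles* $a,b,v,z\in\Sigma^+$ and $c,d,e,v',z'\in\Gamma^+$, all of one length. For $w\in\{a,b\}^*$, put

$$x_w=u\,w\,v\,z^\omega.$$

We read such expressions as sequences of tile names. Two tiles are *opposite* if they occupy the same positions.

**Definition 2.** These words form a *copy pattern* if, for all $w$ and all

$$y\in u'\big(\{c,d\}^*v'z'^\omega\cup\{c,d\}^\omega\big),$$

$y$ refutes $x_w$ exactly when $y=u'w'v'z'^\omega$, where $w'$ is $w$ with $a,b$ renamed to $c,d$.

They form a *probe pattern* if, for all $w$ and all

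$$y\in u'\big(c^\omega\cup c^*de^\omega\cup c^*de^*v'z'^\omega\big),$$

- **(P1)** if $y$ refutes $x_w$, then $y$ has a $d$ opposite a $b$;
- **(P2)** if $d$ is opposite a $b$ and $v'$ is opposite $v$, then $y$ refutes $x_w$.

The body of (RA) has a probe pattern of single letters. Take $b=\{\mathit{exposed}\}$, $d=\{\mathit{watch}\}$, $v=z=\{\mathit{goal}\}$, and let all other letters be $\emptyset$.

**Proposition 1.** *It is decidable whether a reachability body has a copy or a probe pattern.*

*Proof.* Both conditions depend only on $h(u,u')$ and on the twenty values of $h$ on pairs of tiles. The possible tuples of tile values form the subsemigroup of $M^{20}$ generated by the single-letter choices. This is computable, as is the set of possible values $h(u,u')$. For given values, each condition is a conjunction of inclusions between ω-regular languages over pairs of tile names. ∎

**Theorem 2 (Hardness).** *If a reachability body $\psi$ has a copy or a probe pattern, then $\mathrm{MC}(\psi)$ is PSPACE-complete. Moreover, there is a family of positive instances in which every description of a witness has size $2^{n^{\Omega(1)}}$.*

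*Proof Sketch.* Either pattern lets $B$ forbid the tile $b$ at a regular set of times. By placing $b$'s, the system $A$ certifies the residues of the current time modulo small primes. It can thus read an exponentially long clock, and this suffices to evaluate a QBF. See Appendix A. ∎

## 5 Model-Checking Without Planning

**Theorem 3 (Compression).** *If a reachability body $\psi$ has neither pattern, then every positive instance of $\mathrm{MC}(\psi)$ has a witness with a description of size polynomial in $n$, and $\mathrm{MC}(\psi)$ is in NP.*

*Proof Sketch.* Without a copy pattern, a refuted candidate has a refuter built from few distinct blocks at every scale. Without a probe pattern, the lexicographically least witness is, on each of a few intervals, the least word with a prescribed behavior against boundedly many such refuters. It then has few distinct blocks too.

In both steps, we extract a pattern from a supposed counterexample. The difficulty is that a pattern must also work when $v$ and $v'$ are not opposite. We handle this by folding the entire future of a pair of traces into a window of polynomial length. See Appendix B. ∎

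**Corollary 4 (Dichotomy).** *For every reachability body $\psi$, the two-system problem $\mathrm{MC}(\psi)$ is PSPACE-complete if $\psi$ has a pattern, and is in NP otherwise. The criterion is decidable.*

Theorems 2 and 3 also separate the two cases without any complexity assumption: witnesses with polynomial descriptions always exist exactly when there is no pattern.

**Example.** Consider the property that some run terminates and is lexicographically greater than every competitor terminating at the same time. So $y$ refutes $x$ if $x$ never terminates, or if both terminate together and $y\ge x$ up to that point.

In a pattern, the outcome for $|w|=2$ depends on the second tile of $w$, whichever tile comes first. Hence termination does not occur in $u$, $a$ or $b$, and the first tile does not decide the comparison. A probe pattern would then need $a=c=b$, which is impossible. A copy pattern would need $c=a$ and $d=b$, and the larger of these tiles would refute the smaller.

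So the problem is in NP. It is NP-hard, and termination may have to be superpolynomially late, because the problem contains non-universality of unary NFAs [9].

## 6 STRIPS Planning and Symbolic Systems

A *symbolic system* is given by Boolean variables and guarded commands, as in [1]. The same patterns identify the bodies that are as hard as STRIPS conformant planning.

**Corollary 5.** *Let $\psi$ be a reachability body. For pairs of symbolic systems, $\mathrm{MC}(\psi)$ is EXPSPACE-complete if $\psi$ has a pattern, and is in NEXPTIME otherwise.*

The proof is in Appendix C.

## 7 One System Instead of Two

Self-composition is polynomial for a fixed formula, so our upper bounds hold for ordinary HyperLTL model-checking.

For one quantifier of each kind, $\mathrm{MC}(\psi)$ is also polynomially equivalent to ordinary model-checking of

$$\exists\pi_1.\forall\pi_2.\ \bigcirc\big(s_{\pi_1}\wedge(s_{\pi_2}\vee\psi)\big),$$

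where a fresh proposition $s$ separates $A$ from $B$ after the first step. So the dichotomy holds for these formulas in the ordinary semantics. It cannot be effective for all formulas.

**Proposition 6.** *From a Turing machine one can compute an ∃∀ HyperLTL formula with a reachability body whose one-system model-checking problem is PSPACE-complete if the machine halts on the blank tape, and is in NL otherwise.*

The proof is in Appendix C.

## 8 Conclusion and Future Work

For reachability bodies over two systems, copying and probing account for all of the difficulty that model-checking shares with conformant planning, assuming NP ≠ PSPACE. We have not treated bodies beyond reachability, nor a separate system for each quantifier within a block. We have also not determined which of the problems in NP are in P.

## A Proofs for Section 4

An instance of the problem AVOID consists of an NFA $\mathcal N$ over $\{a,b\}$ and a unary NFA for a set $P\subseteq\mathbb N$. A *solution* is a word accepted by $\mathcal N$ that has no $b$ at a position in $P$.

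**Lemma 7.** *The existence of a solution is PSPACE-hard under logspace reductions. For each $k$, some instance of size $\mathrm{poly}(k)$ has a unique solution, and this solution has at least $2^k$ distinct factors of one length $\mathrm{poly}(k)$.*

*Proof.* Let $\Phi=Q_1X_1\cdots Q_kX_k.\varphi$ be a QBF with $\varphi$ in CNF. Read $t<2^k$ as an assignment $t_1\cdots t_k$, most significant bit first. The following procedure runs in rounds $t=0,1,\dots$. Between rounds, it stores only a number $i\le k$, initially 0.

> If $t_{i+1},\dots,t_k$ are not all zero, do nothing. Otherwise, compute $\beta=\varphi(t)$, and set $i$ to the largest $j$ with $t_j=0$ and $(Q_j,\beta)\in\{(\exists,\mathit{false}),(\forall,\mathit{true})\}$. If there is no such $j$, stop with answer $\beta$.

This is depth-first evaluation with short-circuiting. The value $\beta$ propagates upwards until it reaches a node whose right child is still needed. The next active round is $t_1\cdots t_{j-1}10\cdots0$, the first leaf below that child. So the answer is the value of $\Phi$.

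Let $p_1,\dots,p_k$ be the first $k$ primes. The binary expansion of a number below $p_1\cdots p_k$ can be computed from its residues in logarithmic space [16]. Hence a logspace machine can execute round $t$ given $\Phi$, $i$, and read access to the residues $t\bmod p_j$. We may assume that it takes exactly $H=\mathrm{poly}(|\Phi|)$ steps, inspects one residue per step, and inspects every residue at least once.

A *sweep* consists of $S=\sum_jp_j$ positions, named $(j,\rho)$ for $0\le\rho<p_j$. Divide $\mathbb N$ into rounds of $H$ sweeps. Put a position named $(j,\rho)$ in round $t$ into $P$ exactly when $t\not\equiv\rho\pmod{p_j}$. Then $P$ is a union of $k$ sets with periods $HSp_j$, so it has a unary NFA of polynomial size.

The automaton $\mathcal N$ stores the configuration of the machine. To simulate a step that inspects residue $j$, it reads a sweep with exactly one $b$, at some position $(j,\rho)$, and uses the value $\rho$. It accepts after a round that answers *true*. Such a word avoids $P$ exactly when all values used are correct. So there is a solution exactly when $\Phi$ is true, and it is then unique. The construction takes logarithmic space.

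For $\Phi=\forall X_1\cdots\forall X_k.\mathit{true}$, the solution has $2^k$ rounds. They are pairwise distinct, since each displays all residues of its number. ∎

*Proof of Theorem 2.* Take an instance of AVOID, and complete its automata by rejecting sinks. Replacing letters by tiles gives a system $A$ with traces

$$\{x_w : w\in L(\mathcal N)\}\ \cup\ u\{a,b\}^\omega.$$

For a copy pattern, the traces of $B$ are the words in $u'\{c,d\}^\omega$ and the words $u'w'v'z'^\omega$ in which $w'\in\{c,d\}^*$ has a $d$ at a position in $P$. For a probe pattern, they are

$$u'c^\omega\ \cup\ \bigcup_{i\in P}u'c^id\,(e^\omega\cup e^*v'z'^\omega).$$

These systems have polynomial size. In both cases, $x_w$ is refuted exactly when $w$ has a $b$ at a position in $P$.

Every $x\in u\{a,b\}^\omega$ is refuted, by its copy in the first case and by $u'c^\omega$ in the second. Indeed, every prefix of that pair extends to a refuting pair, so the run never reaches $F$.

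Thus the witnesses are exactly the words $x_w$ for solutions $w$. This proves hardness.

A straight-line program with $g$ rules generates a word with at most $gm$ distinct factors of length $m$. So a word with a description of size $g$ has $O(gm)$ such factors. Both patterns force $a\ne b$, and the second part of Lemma 7 gives the bound on descriptions. ∎

## B Proofs for Section 5

For an eventually periodic sequence $x$, let $\hat x$ be the periodic sequence that agrees with $x$ at all large positions. Put

$$L=n^5|Q||M|^4.$$

We apply Ramsey's theorem twice. Both times, the number of colors and the size of the homogeneous set depend only on $|Q|$. Let $K$ be a constant large enough for both applications.

### B.1 Folding the Future into a Window

The next lemma does not depend on the sizes of the alphabets.

**Lemma 8.** *Let $y$ label an infinite path in $B$ with location sequence $\rho$. Suppose that $x,y,\rho$ are eventually periodic with a common period $\Pi\le n^2|Q|$. Fix a position $r$. For $i=1,2$, let $t_i[r,r+L)$ label a path from a location $s_i$ in a subgraph $B_i$ of $B$.*

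*Then there are $r'\in[r,r+L)$ and words $f,f'$ of length $r'-r$, with every letter of $f'$ occurring in $y$, such that:*

- **(F1)** *$f'\hat y[r',\infty)$ labels a path from $\rho(r)$.*
- **(F2)** *$h(f,f')$ maps $\mathrm{Live}_r(x,y)$ into $\mathrm{Live}_{r'}(\hat x,\hat y)$, and all other states into $F$.*
- **(F3)** *$h(f,\hat y[r,r'))$ maps all states outside $\mathrm{Live}_r(x,\hat y)$ into $F$.*
- **(F4)** *Suppose that the run from $q$ on $(x[r,\infty),t)$ reaches $F$ for every label $t$ of an infinite $B_i$-path from $s_i$. Then $h(f,t_i[r,r'))$ maps $q$ into $F$.*

*Proof.* Choose $T\ge r$ so large that:

- $x,y,\rho$ agree with $\hat x,\hat y,\hat\rho$ from $T$ on;
- every run on $(x,y)$ or $(x,\hat y)$ that starts at position $r$ and reaches $F$ does so by $T$;
- for every $i$ and $q$ as in (F4), the run from $q$ on $x[r,T)$ reaches $F$ against every $B_i$-path of length $T-r$ from $s_i$.

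The last condition can be met by König's lemma.

We build $f$ and $f'$ letter by letter, together with a path labeled $f'$ from $\rho(r)$ to some location $s$. When the words have length $k$, their *signature* consists of:

- $s$ and $k\bmod\Pi$;
- the values $h(f,f')$ and $h(f,\hat y[r,r+k))$;
- for each $i$, the location $s_i'$ of the given path for $t_i$ after $k$ steps, and the value $g_i=h(f,t_i[r,r+k))$.

There are at most $n^3\Pi|M|^4\le L$ signatures. A position $j\in[r,T]$ *realizes* a signature if:

- $\rho(j)=s$ and $j-r\equiv k\pmod\Pi$;
- $h(x[r,j),y[r,j))$ and $h(x[r,j),\hat y[r,j))$ are the two recorded values;
- for each $i$, some $B_i$-path from $s_i$ to $s_i'$ has a label $t$ of length $j-r$ with $h(x[r,j),t)=g_i$.

This condition depends only on the signature. Position $r$ realizes the signature of the empty words.

In each step, take the largest $j$ that realizes the current signature. If $j=T$, stop. Otherwise, append $x(j)$ to $f$, append $y(j)$ to $f'$, and move to $\rho(j+1)$. Then $j+1$ realizes the new signature. Here we use $\hat y(j)=\hat y(r+k)$, and we extend each $B_i$-path by the next edge of the given path for $t_i$.

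The largest realizing position strictly increases, so no signature repeats. We therefore stop at some length $k<L$. Put $r'=r+k$. Since $T\equiv r'\pmod\Pi$, we have $s=\hat\rho(r')$ and $\mathrm{Live}_T(x,y)=\mathrm{Live}_{r'}(\hat x,\hat y)$. All four claims now follow from the choice of $T$. ∎

### B.2 Refuters Have Few Blocks

**Lemma 9.** *If $\psi$ has no copy pattern, there is a polynomial $W$ with the following property. Let $x\in\Sigma^\omega$ be eventually periodic with period at most $n$, and let $N\ge1$. Let $D\subseteq\Gamma^N$ be inclusion-minimal such that some trace of $B$ in $D^\omega$ refutes $x$. Then $|D|\le W(n)$.*

*Proof.* We treat blocks of length $N$ as letters. The graph $B$ keeps its locations, and $D_{s,s'}$ denotes the set of blocks in $D$ that lead from $s$ to $s'$. The word $x$ still has an eventual period at most $n$.

Take a refuter $y\in D^\omega$ with location sequence $\rho$. Close a loop in the product of $B$, the DFA and the period of $x$. We may then assume that $x,y,\rho$ agree with $\hat x,\hat y,\hat\rho$ from some position $T_0$ on, with a common period $\Pi\le n^2|Q|$.

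*The core.* An *index* is a tuple $(s,s',\xi,\mu,m,V)$, where $s,s'$ are locations, $\xi$ is a block of $\hat y$, $\mu,m\in M$, and $V\subseteq M$. Relative to an index, and for $\gamma,\gamma'\in D_{s,s'}$, say that $\gamma$ *beats* $\gamma'$ if there is no $\alpha\in\Sigma^N$ with

$$h(\alpha,\xi)=\mu,\qquad h(\alpha,\gamma')=m,\qquad h(\alpha,\gamma)\in V.$$

The index is *total* if, of any two blocks in $D_{s,s'}$, equal or not, one beats the other. In that case, every non-empty subset has an element that beats at least half of it. So there are at most $1+\log_2|D|$ blocks such that every block of $D_{s,s'}$ is beaten by one of them.

Choose such blocks for each total index, and call their union the *core* $C$. Then

$$|C|\le n^2\,\Pi\,|M|^2\,2^{|M|}(1+\log_2|D|).$$

We show that $|D|\le|C|+\Pi+(K+1)(L+1)$, which implies a polynomial bound. Suppose otherwise.

*Two minimality properties.* Keeping $\rho$ and $y[T_0,\infty)$ fixed, choose the refuter $y\in D^\omega$ with the fewest non-core positions before $T_0$. By minimality of $D$, every block of $D$ occurs in $y$.

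List the first occurrences of the blocks that are neither in $C$ nor in $\hat y$. They all lie before $T_0$. For $1\le i\le K$, let $p_i$ be entry number $i(L+1)$ of this list. Let $D_0$ consist of $C$, the blocks of $\hat y$, and the blocks of $y[0,p_K+1)$. Then $|D\setminus D_0|>L$. We obtain:

- **(M1)** Replacing a non-empty set of the blocks $y(p_i)$ by core blocks between the same locations gives a trace that does not refute $x$.
- **(M2)** No trace built from $D_0$ and at most $L$ further blocks of $D$ refutes $x$.

*Homogeneous positions.* To $p_i$ attach the state of the run on $(x,y)$ at $p_i$, the sets $\mathrm{Live}_{p_i}(x,\hat y)$ and $\mathrm{Live}_{p_i}(\hat x,\hat y)$, and

$$h(x(p_i),y(p_i)),\qquad \{h(x(p_i),\gamma):\gamma\in C\cap D_{\rho(p_i),\rho(p_i+1)}\}.$$

Color a pair $i<j$ by the data at both ends and by $h(x[p_i+1,p_j),y[p_i+1,p_j))$. Put $R=2|Q|$. By Ramsey's theorem, we may pass to homogeneous positions, renamed $p_1<\dots<p_{R+1}$.

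Write $\sigma$ for their common state, $m$ and $V$ for the two displayed items, and $g$ for the common value between them. Then $\sigma mg=\sigma$. Also $m\notin V$, by (M1).

Put $p=p_R$, $r=p+1$ and $p'=p_{R+1}$. Let $\mu=h(x(p),\hat y(p))$, and consider the index $(\rho(p),\rho(r),\hat y(p),\mu,m,V)$. If it were total, some core block $\gamma$ would beat $y(p)$. Taking $\alpha=x(p)$ would give $h(x(p),\gamma)\notin V$, contrary to the definition of $V$.

So there are blocks $\gamma,\gamma'$ of which neither beats the other. That is, there are $\alpha,\alpha'$ with

$$h(\alpha,\gamma)=h(\alpha',\gamma')=m,\qquad h(\alpha,\gamma'),\,h(\alpha',\gamma)\in V,\qquad h(\alpha,\hat y(p))=h(\alpha',\hat y(p))=\mu.$$

*The pattern.* Apply Lemma 8 at $r$, with $t_1=t_2=y$ and with both subgraphs the restriction of $B$ to $D_0$. Since $r+L\le p'$, we may define $u=x[0,p_1)$, $u'=y[0,p_1)$, and

$$\begin{aligned}
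a&=\alpha\,x[r,p'), & b&=\alpha'\,x[r,p'), & v&=\alpha\,f\,\hat x[r',p'), & z&=\hat x[p,p'),\\
c&=\gamma\,y[r,p'), & d&=\gamma'\,y[r,p'), & v'&=\gamma\,f'\,\hat y[r',p'), & z'&=\hat y[p,p').
\end{aligned}$$

The tile $e$ plays no role in a copy pattern.

Consider $x_w$ and a word $y^*$ of the form allowed in a copy pattern. Let tile $t$ be the first at which $x_w$ has $v$ or $y^*$ has $v'$. After the first block of this tile, the DFA is in a state

$$q=\sigma\,m_1g\,m_2g\cdots m_t,\qquad m_i\in V\cup\{m\}.$$

We claim that $q$ is also the state at position $r$ of the run on $(x,\tilde y)$, for some $\tilde y$ with the following property. If all $m_i=m$, then $\tilde y=y$. Otherwise, $\tilde y$ arises from $y$ by a replacement as in (M1), at positions among $p_1,\dots,p_R$.

To see this, first suppose $t>R$. Then two indices agree both on the state before $m_i$ and on whether an earlier factor lies in $V$. Deleting the factors between them changes neither $q$ nor whether some $m_i$ lies in $V$. If $t<R$, we prepend factors $mg$. So we may assume $t=R$. Now realize each $m_i\in V$ by a core block at $p_i$. This proves the claim.

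There are four cases.

1. *Tile $t$ is $(v,v')$, and $y^*$ is the copy of $x_w$.* All $m_i$ equal $m$, so $q\in\mathrm{Live}_r(x,y)$. By (F2), the tile ends in $\mathrm{Live}_{p'}(\hat x,\hat y)=\mathrm{Live}_p(\hat x,\hat y)$. The pair $(z,z')$ preserves this set, so $y^*$ refutes $x_w$.

2. *Tile $t$ is $(v,v')$, and $y^*$ is not the copy.* Some $m_i$ lies in $V$. By (M1), $q\notin\mathrm{Live}_r(x,y)$. The run reaches $F$ by (F2).

3. *The tile $v$ is opposite $c$ or $d$.* By (M2), no continuation of $\tilde y[0,r)$ from $\rho(r)$ over $D_0$ refutes $x$. The run reaches $F$ by (F4).

4. *The tile $v'$ is opposite $a$ or $b$.* The word $\tilde y[0,r)f'\hat y[r',\infty)$ is a trace by (F1), and it does not refute $x$ by (M2). So the tile ends outside $\mathrm{Live}_{p'}(x,\hat y)=\mathrm{Live}_p(x,\hat y)$. The run stays outside this set at tile boundaries until $v$ arrives, because
$$h(a,z')=h(b,z')=h(x[p,p'),\hat y[p,p')).$$
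The first block of $v$ then leads outside $\mathrm{Live}_r(x,\hat y)$. The run reaches $F$ by (F3).

We have found a copy pattern, a contradiction. ∎

Assume $W=W(n)\ge n^2|Q|$, and fix $\ell=2^\lambda$. A block of length $2^j$ is *aligned* if it starts at a multiple of $2^j$. An infinite word is *thin* if, for each $j\le\lambda$, its prefix of length $\ell$ has at most $W$ distinct aligned blocks of length $2^j$. Periodic words of period at most $W$ are thin.

For $x$ as in Lemma 9, call a trace $y$ of $B$ *tame* if it is thin and has a location sequence $\rho$ such that $x,y,\rho$ have a common eventual period at most $n^2|Q|$. This notion depends on $x$ only through $\hat x$.

**Corollary 10.** *If $\psi$ has no copy pattern and such an $x$ is refuted by a trace of $B$, then it is refuted by a tame trace.*

*Proof.* For $j=0,\dots,\lambda$ in turn, replace the current refuter by one over a minimal subset of its aligned blocks of length $2^j$. By Lemma 9, at most $W$ of these remain. The replacement creates no new aligned blocks of smaller length. Finally, close a loop after position $\ell$ as in the proof of Lemma 9. ∎

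### B.3 The Least Witness Has Few Blocks

Assume now that $\psi$ has neither pattern and that a witness exists. By König's lemma, some finite $A$-path drives the DFA into $F$ against all $B$-paths of the same length. On a shortest such path, no pair of an $A$-location and a belief repeats. So its length is at most $n2^{n|Q|}$.

Extend this path into a simple cycle of $A$. We get a witness that has period at most $n$ from a position $\ell=2^\lambda$ on, with $\lambda=O(n)$. Among the witnesses with this suffix from $\ell$, let $x$ be lexicographically least. Fix an $A$-path for $x$.

Put $\kappa=2(|Q|2^{|Q|})^K$. An interval $I\subseteq[0,\ell)$ is *pinned* if there is a set $Z$ of at most $\kappa$ thin words such that $x[I]$ is the least word $w$ of length $|I|$ that

- labels an $A$-path between the same two locations as $x[I]$, and
- satisfies $h(w,t[I])=h(x[I],t[I])$ for all $t\in Z$.

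A subinterval of a pinned interval is pinned by the same $Z$, because a smaller word on the subinterval would give a smaller word on $I$.

**Lemma 11.** *There are no $K$ disjoint unpinned intervals of length at least $L$.*

*Proof.* Suppose that $I_1<\dots<I_K$ are such intervals, and let $p_i=\min I_i$.

The *profile* of a trace $y$ records, for each $p_i$, the state of the run on $(x,y)$ at $p_i$ and the set $\mathrm{Live}_{p_i}(x,y)$. For each profile of a tame trace, choose one tame representative $t$. Let $Z$ consist of these words $t$ and the words $\hat t$. It has at most $\kappa$ members, all thin.

Since $I_i$ is not pinned, we can replace $x[I_i]$ by a smaller word with the same end locations and the same values against $Z$. Call the resulting trace $x_i$. It is not a witness, so by Corollary 10 it has a tame refuter $y_i$. Let $t_i\in Z$ be the representative with the profile of $y_i$.

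Color each pair $i<j$ by:

- the state of $(x,t_j)$ at $p_i$;
- the state of $(x,t_i)$ at $p_j$;
- the sets $\mathrm{Live}_{p_j}(x,t_i)$, $\mathrm{Live}_{p_j}(x,\hat t_i)$ and $\mathrm{Live}_{p_j}(\hat x,\hat t_i)$.

Pass to six homogeneous indices, renamed $1,\dots,6$. Write $\sigma,\tau,\Lambda$ for the first three components of their color. Put $p=p_2$, $r=p_4$ and $p'=p_5$. Then $I_3\subseteq[p,r)$ and $r+L\le p'$.

Apply Lemma 8 at $r$, with $y=t_1$, with $t_1$ and $t_6$ as the two additional words, and with both subgraphs equal to $B$. Define $u=x[0,p)$, $u'=t_6[0,p)$, and

$$\begin{aligned}
a&=x[p,p'), & b&=x_3[p,p'),\\
c&=t_6[p,p'), & d&=y_3[p,r)\,t_1[r,p'), & e&=t_1[p,p'),\\
v&=x[p,r)\,f\,\hat x[r',p'), & z&=\hat x[p,p'),\\
v'&=t_1[p,r)\,f'\,\hat t_1[r',p'), & z'&=\hat t_1[p,p').
\end{aligned}$$

The words $t_6,t_1,\hat t_1$ belong to $Z$, and $a,b$ differ only within $I_3$. Hence $a$ and $b$ have equal values against each of $c,e,v',z'$. Homogeneity and the equality of profiles give the following facts.

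- The pair $(u,u')$ leads to $\sigma$.
- Opposite $a$ or $b$, the tile $c$ fixes $\sigma$, and the tile $e$ fixes $\tau$ and preserves $\Lambda$.
- The pair $(a,d)$ leads from $\sigma$ to $\tau$. Its state at offset $r-p$ is already $\tau$.
- The pair $(b,d)$ leads from $\sigma$ into $\Lambda$. Indeed, $y_3$ refutes $x_3$, so the state at offset $r-p$ lies in $\mathrm{Live}_r(x,y_3)=\Lambda=\mathrm{Live}_r(x,t_1)$.

For (P2), the run enters the tile $(v,v')$ in $\Lambda=\mathrm{Live}_p(x,t_1)$. By (F2), it leaves this tile in $\mathrm{Live}_{p'}(\hat x,\hat t_1)=\mathrm{Live}_p(\hat x,\hat t_1)$. The pair $(z,z')$ preserves this set, so the run never reaches $F$.

For (P1), suppose that no $d$ is opposite a $b$. We distinguish cases by the tile opposite $v$.

1. *It is $c$.* The state at offset $r-p$ is $\sigma$, which is the state of $(x,t_6)$ at $r$. Since $x$ is a witness, (F4) applies to $t_6$, and the run reaches $F$.

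2. *It is $d$ or $e$.* The state at that offset is $\tau$, which is the state of $(x,t_1)$ at $r$. Now (F4) applies to $t_1$.

3. *It is $v'$.* The state at that offset is again $\tau$. Since $x$ is a witness, $\tau\notin\mathrm{Live}_r(x,t_1)$. The run reaches $F$ by (F2).

4. *It is $z'$.* Then $v'$ was read earlier, from state $\tau$ and opposite $a$ or $b$. The resulting state is the state at $p'$ of the run on $x$ and $t_1[0,r)f'\hat t_1[r',\infty)$. By (F1), the latter word is a trace of $B$, so it does not refute $x$. The state therefore lies outside $\mathrm{Live}_{p'}(x,\hat t_1)=\mathrm{Live}_p(x,\hat t_1)$. The pairs $(a,z')$ and $(b,z')$ keep it outside this set. The first $r-p$ letters of $(v,z')$ lead outside $\mathrm{Live}_r(x,\hat t_1)$, and the run reaches $F$ by (F3).

We have found a probe pattern, a contradiction. ∎

*Proof of Theorem 3.* Scan $[0,\ell)$ from the left. Take a longest pinned interval starting at the current position, possibly empty, and declare the next $L$ positions *exceptional*. Then repeat. Each step that fits inside $[0,\ell)$ covers an unpinned interval of length at least $L$. By Lemma 11, we obtain at most $K$ pinned intervals and at most $KL$ exceptional positions.

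Fix $j\le\lambda$. An aligned block of length $2^j$ inside one of these pinned intervals is pinned by the same set $Z$. Its content is thus determined by two $A$-locations, the corresponding blocks of the words in $Z$, and its values against these blocks. Every other aligned block contains an exceptional position. So $x[0,\ell)$ has at most

$$Kn^2(W|M|)^\kappa+KL$$

distinct aligned blocks of length $2^j$. Introduce one rule for each distinct block, splitting it into its two halves. As $\lambda=O(n)$, this is a straight-line program of polynomial size. Together with the period, it describes $x$.

To check a guessed description $x_0x_1^\omega$, compute for each rule its reachability matrix in $A$ and in the product of $B$ with the DFA. This gives the $A$-locations and the belief reached after $x_0$. It remains to check that $x_1^\omega$ labels an $A$-path from one of these locations, and that it labels no $F$-avoiding path from the belief. Both are cycle searches in graphs of polynomial size. Hence $\mathrm{MC}(\psi)$ is in NP. ∎

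## C Proofs for Sections 6 and 7

*Proof of Corollary 5.* The upper bounds follow by expanding the systems.

For hardness, take a language in EXPSPACE. Pad its inputs to exponential length, which puts it in PSPACE, and apply the logspace reduction of Lemma 7. The resulting automata have state names of polynomial length. Their edges, initial states and final states are decidable in space polynomial in the original input.

We slow both automata down by a factor $E=2^{\mathrm{poly}}$. Each edge becomes a path of exactly $E$ steps, during which the automaton guesses the edge and runs these tests. A failed test leads to a rejecting sink. In $\mathcal N$, this path reads $a^{E-1}$ followed by the original letter. The set $P$ becomes $\{Ei+E-1:i\in P\}$. Solutions of the two instances correspond to each other.

The new states are configurations of a polynomial-space machine with a binary step counter. So polynomially many guarded commands describe the edges. The construction in the proof of Theorem 2 adds only constantly many variables, for the current tile and the position in it. It therefore yields symbolic systems of polynomial size. ∎

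*Proof of Proposition 6.* Take the machine to be deterministic. A *configuration* of length $\ell$ encodes a machine configuration on $\ell$ cells, with an $\ell$-bit counter on a second track. For configurations of equal length, write $C\to C'$ if either

- $C'$ is the successor of $C$, with the counter incremented and no overflow of tape or counter, or
- $C$ is halting, and $C'$ is the initial blank configuration with counter zero.

Every cycle must use the second rule. So $\to$ has a cycle exactly when the machine halts.

Let $y$ refute $x$ if $x$ contains no $\#$, or if

$$x={\triangleright}\,C\,\#\,i\,w\quad\text{and}\quad y={\triangleright}\,C'\,\#\,1\,w$$

for some $C\to C'$, some letter $i$ and some infinite word $w$. This is a safety property definable in LTL. Let $\psi$ be its negation, and consider $\exists\pi_1.\forall\pi_2.\psi$.

Suppose that the machine does not halt. Starting from a trace that contains $\#$, pass repeatedly to a refuter. This follows $\to$ among the finitely many configurations of one length, so it ends at a witness. Hence a system satisfies the formula exactly when some trace contains $\#$. This is in NL.

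Suppose that the machine halts, and fix a cycle of $\to$. Given systems $A,B$ over $\{0,1\}$, build one system with the traces ${\triangleright}C\#0w$ for traces $w$ of $A$, and ${\triangleright}C\#1w$ for traces $w$ of $B$, where $C$ ranges over the cycle. Every trace of the second kind is refuted. A trace of the first kind is refuted exactly when $w$ is a trace of $B$.

So the formula holds exactly when $A$ has a trace that $B$ lacks. This is $\mathrm{MC}$ for the body "the traces eventually differ". That body has a copy pattern with $u=u'=0$, $a=c=00$, $b=d=01$ and $v=v'=z=z'=10$. The problem is therefore PSPACE-complete by Theorem 2. ∎
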